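# Distribution-free confidence intervals for the monotone projection: The price of mis-specification in multivariate isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an isotonic regression model is wrong, the object of inference is the monotone function closest to the regression function. For an i.i.d. sample with responses in $[0,1]$, we construct a confidence band for this projection that has finite-sample coverage under every distribution. Suppose that there are $d\ge3$ covariates, that the regression function is Lipschitz, and that the design density is Lipschitz and bounded away from zero. Then the band has width $O_P(n^{-2/(3d+2)}\log n)$ on interior compact sets. The logarithm disappears at a prespecified point near which the regression function equals its projection and has continuous, positive partial derivatives. At such a point, if the noise is non-degenerate, no distribution-free interval has length of smaller order than $n^{-2/(3d+2)}$. The classical rate $n^{-1/(d+2)}$ is therefore unattainable even when the isotonic model happens to be true. We also find the optimal order when coverage is required only over a Hölder ball, and we allow bounded dependent errors that are independent of the design.

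## 1. Introduction

Isotonic regression is used when subject knowledge suggests that a response rises with each of several covariates. Such knowledge is seldom exact. If the regression function $m$ is not monotone, the fit aims at the monotone function $m^*$ nearest to $m$ in mean square. Bagchi and Dhar [3] studied the almost sure convergence of the multivariate least squares estimator to $m^*$, for a grid design and β-mixing errors.

The next question is how to attach a confidence statement to $m^*$. The statement cannot rely on monotonicity of $m$, and ideally it should rely on nothing. For $m$ itself this is impossible: intervals that are valid without assumptions do not shrink [4, 19]. This article shows that it is possible for $m^*$ and determines the cost.

### 1.1. Literature Review and Major Contribution.

Suppose first that monotonicity is assumed. Univariate bands were constructed in [9], and intervals under dependence in [2]. For several covariates, the optimal local rate at a point with positive partial derivatives is $n^{-1/(d+2)}$ [13], and intervals and bands are available in [7, 8, 17]. These guarantees concern a monotone $m$.

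Under mis-specification, [10] and [12] study the risk, and [16] gives limit laws for the univariate Grenander estimator. The work closest to ours is that of Yang and Barber [22]. For a univariate fixed design, they obtain a band for the isotonic projection of an arbitrary mean vector, with the usual cube-root width. We know of no earlier band for the multivariate projection that is valid without assumptions, and of no lower bound separating this problem from the well-specified one.

The table summarizes our results on the length of an interval for $m^*(\mathbf x_0)$. It refers to i.i.d. data with bounded responses. Coverage in the last column holds for all distributions, while length is evaluated under the regularity conditions (C1)–(C3) of Section 2.4.

| Dimension | Monotonicity assumed | Distribution-free coverage |
|---|---|---|
| $d=1$ | $n^{-1/3}$ | $n^{-1/3}$ is attained |
| $d=2$ | $n^{-1/4}$ | between $n^{-1/4}(\log n)^{1/8}$ and $n^{-1/4}(\log n)^{5/2}$ |
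| $d\ge3$ | $n^{-1/(d+2)}$ | exactly of order $n^{-2/(3d+2)}$ |

Thus protection against mis-specification is free only in dimension one. More generally, if $d\ge3$ and coverage is required over a Hölder ball of exponent $0<\gamma<1$, the optimal order under the same conditions is

$$r_n=n^{-1/\kappa},\qquad \kappa=d+2+\frac{(d-2)_+(1-\gamma)}{2(1+\gamma)}. \tag{1.1}$$

The distribution-free case corresponds to $\gamma=0$.

### 1.2. Mathematical Challenges.

The first difficulty is that the projection is non-linear and non-local. We show that it is stable under perturbations that are small on the upper and lower subsets of each cell of a grid. The proof is an iteration on level sets, in the spirit of De Giorgi's method.

The second difficulty is that there are too many upper sets to estimate all their masses at the required accuracy. Instead we certify, by one quadratic statistic per cell, that the distribution has little fine structure. The use of such statistics for confidence sets goes back at least to [21], and it appears in a distribution-free setting in [18].

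The third difficulty is the lower bound. We move $m^*(\mathbf x_0)$ by hiding oscillations of $m$ in a thin layer around a random monotone hypersurface. The second moment method [15] then requires that two independent surfaces rarely have a large overlap. This parallels the use of unpredictable paths [5] in the detection problem of [1]. Our overlap bound follows the local nondeterminism argument of [6].

### 1.3. Organization of the Article.

Section 2 describes the model, the band and the dependence allowed, and then states the results. Section 3 contains concluding remarks. All proofs are in Section 4.

## 2. Model and Main Results

### 2.1. Model and Basic Concepts.

Let $I=[0,1)^d$ carry the coordinatewise order and the maximum norm $\|\cdot\|$. Write $\mathbf 1=(1,\dots,1)$, and let $|A|$ denote Lebesgue measure. A set is *upper* if its indicator is non-decreasing, and *lower* if its complement is upper. All sets and functions are Borel.

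Let $P$ be the law of a pair $(X,Y)\in I\times[0,1]$, with design distribution $P_X$ and regression function $m(\mathbf x)=E(Y\mid X=\mathbf x)$. Let $\mathcal M$ be the class of bounded non-decreasing functions on $I$. The *projection* is

$$m^*=\arg\min_{f\in\mathcal M}\int(m-f)^2\,dP_X. \tag{2.1}$$

It exists and is unique $P_X$-almost everywhere. A *version* of it is a minimizer whose values lie between the essential infimum and supremum of $m$.

We observe $(\mathbf x_i,y_i)$, $i=1,\dots,n$, where

$$y_i=Y_i+\epsilon_i\in[0,1]. \tag{2.2}$$

Here the $(\mathbf x_i,Y_i)$ are i.i.d. with law $P$, and $(\epsilon_1,\dots,\epsilon_n)$ is independent of them with an arbitrary joint law. The main case is $\epsilon_i\equiv0$, a general i.i.d. sample. The choice $Y_i=m(\mathbf x_i)$ gives the additive model with dependent errors. Put $\bar\epsilon=n^{-1}\sum_i\epsilon_i$.

Let $\mathcal P_0$ be the class of all laws $P$. For $0<\gamma<1$ and a fixed $B$, let $\mathcal P_\gamma$ consist of the laws having a design density $p$ such that $p$ and $pm$ have $\gamma$-Hölder seminorms less than $B$.

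**Definition 2.1.** An interval computed from an i.i.d. sample is *honest* for $m^*(\mathbf x_0)$ over $\mathcal P_\gamma$, at level $1-\alpha$, if for every $P\in\mathcal P_\gamma$ there is a version $m^*$ whose value at $\mathbf x_0$ is covered with probability at least $1-\alpha$.

### 2.2. The Confidence Band.

Fix $\gamma\in[0,1)$, $\alpha\in(0,1)$ and a point of interest $\mathbf x_0\in(0,1)^d$. With $r_n$ as in (1.1), put

$$N=\lceil1/r_n\rceil,\qquad\lambda=1/N,\qquad k=n\lambda^d.$$

Let $J$ be the least positive integer with $2^J\ge r_n^{-(1-\gamma)/(1+\gamma)}$.

**Step 1: Binning.** Divide $I$ into *cells* $Q_{\mathbf i}=\lambda(\mathbf i+[0,1)^d)$, where $\mathbf i\in\mathbb G=\{0,\dots,N-1\}^d$. We identify a set of indices with the union of its cells. Let $\mathbf i_0$ index the cell containing $\mathbf x_0$. For $Q=Q_{\mathbf i}$ define

$$\hat p_1(Q)=\frac1k\sum_{\mathbf x_i\in Q}y_i,\qquad \hat p_0(Q)=\frac1k\sum_{\mathbf x_i\in Q}(1-y_i),\qquad \hat p=\hat p_0+\hat p_1,$$

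$$w_Q=\log(8\cdot3^d/\alpha)+2d\log(1+\|\mathbf i-\mathbf i_0\|).$$

**Step 2: Measuring the structure inside cells.** A cube of *generation* $j$ is a half-open dyadic subcube of a cell, with side $2^{-j}\lambda$. Write $\mathbf x\sim_j\mathbf x'$ if the two points lie in the same such cube. Put $a_j=2^{-j}\min(j,J+1-j)^2$ and

$$K_Q(\mathbf x,\mathbf x')=\frac{1\{\mathbf x\in Q\}}{\lambda^{2d}}\sum_{j=1}^Ja_j\Big(2^{jd}1\{\mathbf x\sim_j\mathbf x'\}-2^{(j-1)d}1\{\mathbf x\sim_{j-1}\mathbf x'\}\Big),$$

$$T_Q=\frac1{n^2}\sum_{i\ne l}\{y_iy_l+(1-y_i)(1-y_l)\}K_Q(\mathbf x_i,\mathbf x_l).$$

Further, let

$$\sigma=\frac{36}{\alpha k}\sum_{j=1}^Ja_j2^{(j+1)d/2},\qquad \hat b=\max_Q\{2\hat p(Q)+8w_Q/k\}.$$

Set $\hat\tau=\hat b$ if $\gamma=0$, and $\hat\tau=3B(2^{-J}\lambda)^\gamma$ otherwise. The tolerance is

$$\hat\eta=2\sqrt{\hat b/k}+\max_Q\frac{\{8d(T_Q^++\sigma\hat b+2^J\sigma^2)\}^{1/2}}{w_Q}+d2^{-J}\hat\tau. \tag{2.3}$$

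**Step 3: Inversion.** For any law $P'$ on $I\times[0,1]$, put $\mu_1'(A)=E'[Y;X\in A]$ and $\mu_0'(A)=E'[1-Y;X\in A]$. Define

$$\Delta_Q(P')=\lambda^{-d}\max_{a=0,1}\sup_U\big|\mu_a'(U\cap Q)-\hat p_a(Q)|U\cap Q|\big|,$$

where $U$ ranges over all upper and all lower sets. Let

$$\mathcal C_n=\{P':\Delta_Q(P')<\hat\eta w_Q\text{ for every cell }Q\}.$$

This set contains the law with binary response and densities $\hat p_0,\hat p_1$, so it is non-empty. The limits $\underline m_n(\mathbf x)$ and $\overline m_n(\mathbf x)$ of the band are the infimum and supremum of $f(\mathbf x)$ over all versions $f$ of the projections of all $P'\in\mathcal C_n$. They are semicontinuous functions of $(\hat p_0,\hat p_1,\hat\eta)$, and hence measurable.

There is also an explicit band. Let $\hat m_n$ be the least squares estimator among non-decreasing functions that are constant on cells. Let $\omega$ be the largest absolute difference of $\hat p_0$, or of $\hat p_1$, between two cells sharing a face. Put

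$$R=\lfloor d\log_2N\rfloor+1,\qquad \hat\rho=\frac{2(\hat\eta\max_Qw_Q+dR\omega)}{\min_Q\hat p(Q)}, \tag{2.4}$$

with $\hat\rho=\infty$ if some cell is empty.

**Proposition 2.2.** *For every data set, $\hat m_n-\hat\rho\le\underline m_n\le\overline m_n\le\hat m_n+\hat\rho$ on $[R\lambda,1-R\lambda)^d$.*

The band $\hat m_n\pm\hat\rho$ can be computed in polynomial time.

### 2.3. Dependence Structure.

The band will cover $m^*+\bar\epsilon$, so the dependent errors matter only through their average. If $\mathbb P(|\bar\epsilon|>e_n)\le\alpha'$, widening the band by $e_n$ gives coverage $1-\alpha-\alpha'$ for $m^*$.

In particular, whenever $\bar\epsilon=o_P(r_n)$, widening by $r_n$ gives asymptotic coverage at least $1-\alpha$ without changing the orders stated below. This covers centered stationary errors with summable β-mixing coefficients, for which $\bar\epsilon=O_P(n^{-1/2})$. It also covers centered long-memory errors whose covariance at lag $j$ is $O(j^{-a})$ with $a>2/\kappa$.

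### 2.4. Coverage and Optimal Length.

The following conditions are used only in statements about length.

**(C1)** The function $m$ is Lipschitz, and $P_X$ has a Lipschitz density $p$ bounded away from zero.

**(C2)** On a closed cube $\mathcal N\subset(0,1)^d$ centered at $\mathbf x_0$, we have $m^*=m$, and $m$ is continuously differentiable with positive partial derivatives.

**(C3)** The variance $v(\mathbf x)=\operatorname{Var}(Y\mid X=\mathbf x)$ is bounded away from zero on $\mathcal N$. If $d=2$, it is also Lipschitz there.

**Example.** Take a uniform design, a binary response and $m(\mathbf x)=d^{-1}\sum_j\varphi(x_j)$, where $\varphi(u)=\frac34-(u-\frac34)^2$. The model is mis-specified, and $m^*(\mathbf x)=d^{-1}\sum_j\varphi(\min(x_j,\frac58))$. Conditions (C1)–(C3) hold at every $\mathbf x_0\in(0,\frac58)^d$.

**Theorem 2.3 (Coverage).** *Let $n\ge36$ and $P\in\mathcal P_\gamma$. Under model (2.2), with probability at least $1-\alpha$, every version $m^*$ satisfies*

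$$\underline m_n(\mathbf x)\le m^*(\mathbf x)+\bar\epsilon\le\overline m_n(\mathbf x)\quad\text{for all }\mathbf x\in I.$$

**Theorem 2.4 (Length).** *Assume model (2.2) and (C1). Put $\ell_n=\log n$ if $d\ge3$, and $\ell_n=(\log n)^{5/2}$ if $d\le2$.*

*(a) We have $\hat\rho=O_P(r_n\ell_n)$. Hence $\overline m_n-\underline m_n=O_P(r_n\ell_n)$ uniformly on each compact subset of $(0,1)^d$.*

*(b) If (C2) also holds and $d\ne2$, then $\overline m_n(\mathbf x_0)-\underline m_n(\mathbf x_0)=O_P(r_n)$.*

**Theorem 2.5 (Lower bound).** *Let the sample be i.i.d. from a fixed $P\in\mathcal P_\gamma$ satisfying (C1)–(C3). Suppose that either*

*(a) $d\ge3$, $0\le\gamma<1$ and $s_n=r_n$; or*

*(b) $d=2$, $\gamma=0$ and $s_n=n^{-1/4}(\log n)^{1/8}$.*

*For each $\alpha'>0$ there is $c>0$ such that, for all large $n$, every interval that is honest for $m^*(\mathbf x_0)$ over $\mathcal P_\gamma$ at level $1-\alpha$ has length at least $cs_n$ with $P$-probability at least $1-2\alpha-\alpha'$.*

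**Remark 2.6.** The lower bound holds at each individual $P$ satisfying the conditions, including those with a linear increasing $m$. The alternatives in its proof keep the design distribution, and they keep a binary response binary. In case (a) their regression functions are continuously differentiable whenever $m$ and $p$ are. So the price is not removed by knowing the design, nor, for $d\ge3$, by assuming differentiability without a numerical bound.

## 3. Concluding Remarks

For bounded responses and a random design, the monotone projection admits distribution-free inference in every dimension. For $d\ge3$ and under (C1)–(C3), Theorems 2.3–2.5 identify the optimal length up to constants. The exponent in (1.1) tends to the classical one as $\gamma\uparrow1$, but every $\gamma<1$ carries a polynomial loss.

Several questions remain open. We have not found the exact logarithmic factor for $d=2$, or for the uniform width. The lower bound concerns points satisfying (C2), and shorter intervals may exist at points where $m\ne m^*$. It also does not address models with a known error distribution. Finally, the constants in (2.3) are conservative and would need calibration for practical use.

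## 4. Technical Details and Proofs

Constants $C$ may change from line to line. They may depend on $d,\gamma,\alpha,B,P,\mathbf x_0$ and on a prescribed error probability, but never on $n$.

### 4.1. Level Sets of the Projection.

For a law $P'$ and $t\in\mathbb R$, put

$$\nu_t'=(1-t)\mu_1'-t\mu_0',\qquad g_t=(1-t)\hat p_1-t\hat p_0.$$

Thus $d\nu_t'=(m'-t)\,dP_X'$, where $m'$ is the regression function of $P'$. For $t\in[0,1]$ and every upper set $U$,

$$\Big|\nu_t'(U\cap Q)-\int_{U\cap Q}g_t\Big|\le\lambda^d\Delta_Q(P'). \tag{4.1}$$

Throughout this subsection, $f$ is a version of the projection of $P'$. The first lemma is classical; see [20].

**Lemma 4.1.** *For every lower set $L$ and upper set $U$,*

$$\nu_t'(L\cap\{f>t\})\ge0,\qquad\nu_t'(L\cap\{f\ge t\})\ge0,\qquad\nu_t'(U\cap\{f\le t\})\le0.$$

*The same holds for $\hat m_n$ on $\mathbb G$, with $\nu_t'(A)$ replaced by $\sum_Ag_t$.*

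*Proof.* For $u>0$ let $\phi=1_L\min\{(f-t)_+,u\}$. Since $f-\phi\in\mathcal M$, the projection inequality gives $\int(m'-f)\phi\,dP_X'\ge0$. Hence $\int\phi\,d\nu_t'\ge0$. Divide by $u$ and let $u\downarrow0$ to obtain the first claim. The second follows by approaching $t$ from below, and the third by symmetry. Finally, $\hat m_n$ is the projection for the empirical law of the binned data. □

**Lemma 4.2.** *Let $t\in[0,1]$, $A=\{f>t\}$ and $\eta>0$, and let $q$ be a positive integer. For a lower set $L\subset\mathbb G$, put $L_s=\{\mathbf i\in\mathbb G:\mathbf i+s\mathbf1\in L\}$. Let $S$ be the set of cells of $L$ that meet $A$. Suppose that $\#S<2^q$, that $\Delta_Q(P')\le\eta$ for $Q\in S$, and that*

$$\int_{A\cap L_s}g_t\le-2\eta|A\cap L_s|,\qquad0\le s<q. \tag{4.2}$$

*Then $f\le t$ on $L_q$.*

*Proof.* Each $L_s$ is a lower set contained in $L$. Let $n_s$ count its cells that meet $A$. By Lemma 4.1, (4.1) and (4.2),

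$$0\le\nu_t'(A\cap L_s)\le-2\eta|A\cap L_s|+\eta\lambda^dn_s.$$

If a cell $Q_{\mathbf i}$ of $L_{s+1}$ meets the upper set $A$, then $Q_{\mathbf i+\mathbf1}\subset A\cap L_s$. Therefore $\lambda^dn_{s+1}\le|A\cap L_s|\le\lambda^dn_s/2$. It follows that $n_q<1$. □

**Lemma 4.3.** *Suppose that $\hat p_{\min}=\min_Q\hat p(Q)>0$ and $\max_Q\Delta_Q(P')\le\eta$, where $\eta>0$. Then*

$$|f-\hat m_n|\le2(\eta+dR\omega)/\hat p_{\min}\quad\text{on }[R\lambda,1-R\lambda)^d.$$

*Proof.* **Step 1.** We show that $\hat m_n$ changes by at most $\omega/\hat p_{\min}$ between adjacent cells. Let $\mathbf e$ be a coordinate vector, and suppose that $t=\hat m_n(\mathbf i)<t'=\hat m_n(\mathbf i+\mathbf e)$. Consider the non-empty set

$$D=\{\mathbf j:\ \mathbf j,\mathbf j+\mathbf e\in\mathbb G,\ \hat m_n(\mathbf j)\le t,\ \hat m_n(\mathbf j+\mathbf e)\ge t'\}.$$

If $\mathbf j\in D$, $\mathbf j'\ge\mathbf j$ and $\hat m_n(\mathbf j')\le t$, then $\mathbf j'\not\ge\mathbf j+\mathbf e$. So $\mathbf j'$ and $\mathbf j$ agree in direction $\mathbf e$, and $\mathbf j'\in D$. Hence $D$ is the intersection of $\{\hat m_n\le t\}$ with an upper set. Likewise, $D+\mathbf e$ is the intersection of $\{\hat m_n\ge t'\}$ with a lower set. Two applications of Lemma 4.1 give

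$$0\le\sum_{D+\mathbf e}g_{t'}\le\sum_D\{g_t+\omega-(t'-t)\hat p_{\min}\}\le\#D\,\{\omega-(t'-t)\hat p_{\min}\}.$$

**Step 2.** Suppose that $\mathbf i+R\mathbf1\in\mathbb G$. Put

$$t_0=\hat m_n(\mathbf i+R\mathbf1),\qquad L=\{\hat m_n\le t_0\},\qquad t=t_0+(2\eta+dR\omega)/\hat p_{\min}.$$

We claim that $f\le t$ on $Q_{\mathbf i}$, and we may assume $t\le1$.

With $A=\{f>t\}$, the set $A_s=(A+s\lambda\mathbf1)\cap I$ is upper, and $A_s\cap L$ is a translate of $A\cap L_s$. The function $\mathbf j\mapsto|A_s\cap Q_{\mathbf j}|$ is non-negative and non-decreasing, so it is a non-negative combination of indicators of upper subsets of $\mathbb G$. Lemma 4.1 therefore gives $\int_{A_s\cap L}g_{t_0}\le0$. For $s<R$ we obtain

$$\int_{A\cap L_s}g_t\le\int_{A_s\cap L}(g_t+dR\omega)\le\{dR\omega-(t-t_0)\hat p_{\min}\}|A\cap L_s|=-2\eta|A\cap L_s|.$$

Since $N^d<2^R$, Lemma 4.2 proves the claim. Step 1 gives $t_0\le\hat m_n(\mathbf i)+dR\omega/\hat p_{\min}$, which proves the upper bound. The lower bound follows by reversing the order and replacing $y$ by $1-y$. □

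Proposition 2.2 follows by taking $\eta=\hat\eta\max_Qw_Q$.

### 4.2. Proof of Theorem 2.3.

Condition on $(\epsilon_1,\dots,\epsilon_n)$. The observations are then independent. The average $\bar P$ of their laws has design $P_X$, regression function $m+\bar\epsilon$ and projection $m^*+\bar\epsilon$. It suffices to show that $\bar P\in\mathcal C_n$ with probability at least $1-\alpha$.

Let $\mu_0,\mu_1$ be the measures associated with $\bar P$. Put $\bar p_a(Q)=\lambda^{-d}\mu_a(Q)$ and $\bar p=\bar p_0+\bar p_1$.

**Step 1: Cell averages.** Bernstein's inequality gives, with probability at least $1-2e^{-u}$,

$$|\hat p_a(Q)-\bar p_a(Q)|\le\sqrt{2\bar p_a(Q)u/k}+u/k. \tag{4.3}$$

Since $\sum_{\mathbf z\in\mathbb Z^d}(1+\|\mathbf z\|)^{-2d}\le3^d$, we have $\sum_Qe^{-w_Q}\le\alpha/8$. Thus, with probability at least $1-\alpha/2$, (4.3) holds with $u=w_Q$ for all $a$ and $Q$. On this event $\bar p_a\le2\hat p_a+4w_Q/k$. Using $w_Q\ge1$ and $\hat b\ge8/k$, we get

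$$\bar p(Q)\le\hat b,\qquad|\hat p_a(Q)-\bar p_a(Q)|<2w_Q\sqrt{\hat b/k}. \tag{4.4}$$

**Step 2: A quadratic form controls all upper sets.** For a measure $\mu$, let $\mu^{(j)}$ be its histogram density on the cubes of generation $j$. Let $\|\cdot\|_Q$ be the $L_2$ norm for the uniform probability on $Q$. Orthogonality of martingale differences gives

$$\theta_Q(\mu):=\iint K_Q\,d\mu\,d\mu=\sum_{j=1}^Ja_j\|\mu^{(j)}-\mu^{(j-1)}\|_Q^2. \tag{4.5}$$

Put $\theta_Q=\theta_Q(\mu_0)+\theta_Q(\mu_1)$.

Let $U$ be an upper set, and call a cube *cut* if it meets both $U$ and its complement. Each chain of cubes in direction $\mathbf1$ contains at most one cut cube. Hence at most a fraction $d2^{-j}$ of the cubes of generation $j$ in $Q$ are cut. The histograms $u_j$ of $1_U$ therefore satisfy $\|u_j-u_{j-1}\|_Q^2\le d2^{-j-1}$. As $\sum_j2^{-j}/a_j<4$, orthogonality and the Cauchy–Schwarz inequality give

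$$\lambda^{-d}\Big|\int_{U\cap Q}(\mu_a^{(J)}-\bar p_a)\Big|\le\sqrt{2d\theta_Q}. \tag{4.6}$$

We deduce that, on the event (4.4),

$$\lambda^{-d}\big|\mu_a(U\cap Q)-\bar p_a|U\cap Q|\big|\le\sqrt{2d\theta_Q}+d2^{-J}\hat\tau. \tag{4.7}$$

For $\gamma>0$, replacing $\mu_a^{(J)}$ by $\mu_a$ in (4.6) affects only the cut cubes of generation $J$. On each of them, the density of $\mu_a$ oscillates by at most $\hat\tau$.

For $\gamma=0$, let $U^-$ and $U^+$ be the unions of the cubes of generation $J$ that are contained in $U$ and that meet $U$, respectively. Both are upper sets, and $|(U^+\setminus U^-)\cap Q|\le d2^{-J}\lambda^d$. Apply (4.6) to both, and use

$$\mu_a(U^-\cap Q)\le\mu_a(U\cap Q)\le\mu_a(U^+\cap Q).$$

Taking complements extends (4.7) to lower sets.

**Step 3: An upper confidence bound for $\theta_Q$.** Fix $Q$ and drop the subscript. Identity (4.5) holds for signed measures, so $K(\mathbf x,\mathbf x')=\langle\phi(\mathbf x),\phi(\mathbf x')\rangle$ for a map $\phi$ into a Euclidean space. Define

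$$V_i=\big((1-y_i)\phi(\mathbf x_i),\,y_i\phi(\mathbf x_i)\big),\quad\bar V_i=EV_i,\quad\bar V=\frac1n\sum_i\bar V_i,\quad H^2=\frac1{n^2}\iint K^2\,dP_X\,dP_X.$$

Then $|\bar V|^2=\theta$. With $\bar\phi=\int\phi\,dP_X$, we have $|\bar\phi|^2=\theta(P_X)\le2\theta$ and $\bar V_i-\bar V=(\epsilon_i-\bar\epsilon)(-\bar\phi,\bar\phi)$. Model (2.2) forces $|\epsilon_i-\bar\epsilon|\le1$, so $|\bar V_i|\le3\sqrt\theta$.

The Hoeffding decomposition of $T$ is

$$T=\Big(\theta-\frac1{n^2}\sum_i|\bar V_i|^2\Big)+\frac2n\sum_i\Big\langle V_i-\bar V_i,\bar V-\frac{\bar V_i}n\Big\rangle+\frac1{n^2}\sum_{i\ne l}\langle V_i-\bar V_i,V_l-\bar V_l\rangle. \tag{4.8}$$

For $n\ge36$, the first term is at least $3\theta/4$, and $|\bar V-\bar V_i/n|\le2\sqrt\theta$. The matrix $\int\phi\phi^{\top}dP_X$ has Hilbert–Schmidt norm $nH$, so

$$E\langle V_i,\mathbf u\rangle^2\le nH|\mathbf u|^2\quad\text{for every vector }\mathbf u. \tag{4.9}$$

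The last two terms of (4.8) are uncorrelated, with variances at most $16\theta H$ and $2H^2$.

The $j$th term of $K$ is bounded in absolute value by $a_j\lambda^{-2d}2^{jd}1\{\mathbf x\sim_{j-1}\mathbf x'\}$. Also $\|P_X^{(j-1)}\|_Q^2\le\bar p^2+2^J\theta$, by (4.5) and $a_j\ge2^{-j}$. Minkowski's inequality gives

$$H\le\frac1k\sum_ja_j2^{(j+1)d/2}\|P_X^{(j-1)}\|_Q\le\frac{\alpha\sigma}{36}\big(\bar p+2^{J/2}\sqrt\theta\big). \tag{4.10}$$

By Chebyshev's inequality, with probability at least $1-\alpha/2$,

$$\frac{3\theta}4\le T+\sqrt{\frac2\alpha}\big(4\sqrt{\theta H}+\sqrt2H\big)\le T+\frac\theta4+\frac{36H}\alpha\le T+\frac\theta2+\sigma\bar p+2^J\sigma^2.$$

On this event,

$$\theta_Q\le4\big(T_Q+\sigma\bar p(Q)+2^J\sigma^2\big). \tag{4.11}$$

**Step 4: Conclusion.** We need (4.11) only for one non-random cell, namely a maximizer of $\sqrt{\theta_Q}/w_Q$. Together with (4.4), it shows that the middle term of (2.3) is at least $\max_Q\sqrt{2d\theta_Q}/w_Q$. Adding (4.4) and (4.7) gives $\Delta_Q(\bar P)<\hat\eta w_Q$ for every $Q$. The total failure probability is at most $\alpha$. □

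### 4.3. Proof of Theorem 2.4.

We again condition on the $\epsilon_i$. All bounds below are uniform in their values.

#### 4.3.1. Uniform width.

The definitions give

$$k\asymp\lambda^{-2}2^{J(d-2)_+/2},\qquad2^J\le C/\lambda,\qquad2^{Jd/2}\le Ck.$$

They also give $\sigma\le C\lambda^2$ if $d\ne2$, and $\sigma\le CJ^3\lambda^2$ if $d=2$.

Under (C1), the densities of $\mu_0$ and $\mu_1$ are bounded and Lipschitz. From (4.5), the first inequality in (4.10), and the definition of $K_Q$, we obtain

$$\theta_Q\le C\lambda^2,\qquad H\le C\sigma,\qquad n^{-2}\sup_{\mathbf x}K_Q(\mathbf x,\mathbf x)\le\sigma2^{Jd/2}/k\le C\sigma.$$

In the linear term of (4.8), the summands and the standard deviation are thus bounded by $C\lambda\sqrt\sigma$. By (4.9), the last term satisfies the conditions of Lemma 4.5 below with $A=C\sigma$. That lemma and Bernstein's inequality give

$$\mathbb P\{T_Q>C(\lambda^2+\sigma)u^2\}\le Ce^{-u},\qquad u\ge1.$$

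Use this bound and (4.3) with $u=w_Q+u_0$, and sum over the cells. For a large constant $u_0$, we get an event $\Omega_n$ of probability as close to one as desired on which

$$|\hat p_a(Q)-\bar p_a(Q)|\le Cw_Q/\sqrt k,\qquad T_Q\le C(\lambda^2+\sigma)w_Q^2\quad\text{for all }a,Q. \tag{4.12}$$

We have $\max_Qw_Q+R\le C\log n$. On $\Omega_n$, for large $n$, it follows that $\hat b\le C$, $\hat p_{\min}\ge1/C$ and $2^{-J}\hat\tau\le C\lambda$. Consequently

$$\hat\eta\le C(\lambda+\sqrt\sigma),\qquad\omega\le C(\lambda+k^{-1/2}\log n).$$

If $d\ge3$, both quantities are at most $C\lambda$, because $2^J$ is of polynomial order in $n$. If $d\le2$, both are at most $C\lambda(\log n)^{3/2}$. Hence $\hat\rho\le C\lambda\ell_n$, which proves (a).

#### 4.3.2. Removing the logarithm at $\mathbf x_0$.

Let $d\ne2$ and work on $\Omega_n$, so that $\hat\eta\le C\lambda$. Write $m$ for $m+\bar\epsilon$, and let $c_0>0$ be a lower bound for its partial derivatives on $\mathcal N$. Let $f$ be a version of the projection of some $P'\in\mathcal C_n$. For the cells in the interior of $\mathcal N$, define

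$$e(\mathbf j)=\lambda^{-1}\Big\{\sup_{Q_{\mathbf j}}f-m(\lambda\mathbf j)\Big\}.$$

By (C1) and (4.12), $\max_Q\Delta_Q(\bar P)\le C\lambda\log n$. Applying Lemma 4.3 to both $P'$ and $\bar P$, and using (C2), gives $e(\mathbf j)\le C\ell_n$.

Suppose that $e(\mathbf i_0)\ge1$. Let $\mathbf i$ maximize $e(\mathbf j)-\frac{c_0}2\|\mathbf j-\mathbf i_0\|$, and put $Z=e(\mathbf i)$. Then

$$e(\mathbf i_0)\le Z\le C\ell_n,\qquad\|\mathbf i-\mathbf i_0\|\le2Z/c_0,\qquad e(\mathbf j)\le Z+\tfrac{c_0}2\|\mathbf j-\mathbf i\|.$$

We shall apply Lemma 4.2 with

$$t=m(\lambda\mathbf i)+\lambda Z/2\in[0,1],\qquad q=\lfloor\sqrt Z\rfloor,\qquad L=\{\mathbf j:\mathbf j\le\mathbf i+q\mathbf1\}.$$

Let $\mathbf j\in S$ be a cell in the interior of $\mathcal N$, at distance $\rho$ from the corner $\mathbf i+q\mathbf1$. Since $t<m(\lambda\mathbf j)+\lambda e(\mathbf j)$,

$$Z/2<Cq-c_0\rho+Z+\tfrac{c_0}2(\rho+q).$$

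Thus $\rho\le C_1Z$ for a constant $C_1$.

The same bound holds for every cell of $S$. Indeed, an increasing lattice path from such a cell to the corner stays in $S$. If it started farther away, it would visit a cell at a distance in $(C_1Z,C_1Z+1]$. For large $n$ that cell lies in the interior of $\mathcal N$, since $Z\le C\ell_n=o(N)$. This is a contradiction.

It follows that $\#S\le(C_1Z+1)^d$ and that $w_Q\le C\log(1+Z)$ on $S$. So we may take $\eta=C\lambda\log(1+Z)$. On the cells of $S$ we have $m-t\le\lambda(C\sqrt Z-Z/2)$, and (4.12) gives

$$g_t\le\lambda\big(C\sqrt Z-\tfrac12Z\inf p\big).$$

If $Z$ exceeds a suitable constant, then $\#S<2^q$ and $g_t\le-2\eta$ on $S$. Lemma 4.2 then yields $f\le t$ on $Q_{\mathbf i}$, that is, $Z\le Z/2$. This is impossible.

Therefore $e(\mathbf i_0)\le C$, uniformly in $P'$ and $f$, and $\overline m_n(\mathbf x_0)\le m(\mathbf x_0)+C\lambda$. The bound for $\underline m_n(\mathbf x_0)$ is symmetric. This proves (b). □

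### 4.4. Proof of Theorem 2.5.

#### 4.4.1. Reduction to a detection problem.

Let $\delta=\delta_n\to0$. Write $\mathbf x=\mathbf x_0+\delta(\mathbf u-2\cdot\mathbf1)$, and use the coordinates

$$\mathbf s=(u_1,\dots,u_{d-1}),\qquad z=u_1+\dots+u_d,\qquad d\mathbf x=\delta^d\,d\mathbf s\,dz.$$

If $\mathbf x\le\mathbf x'$, then $z'-z\ge\|\mathbf s'-\mathbf s\|_1$. Hence $\{z>F(\mathbf s)\}$ is an upper set whenever $F$ is 1-Lipschitz for the $\ell_1$ norm. Put

$$W=\{\mathbf s\in[0,1]^{d-1},\ |z|\le2\}.$$

Every point of $W$ lies between $\mathbf x_-=\mathbf x_0-(d+3)\delta\mathbf1$ and $\mathbf x_0$.

For $h$ vanishing outside $W$ with $|h|\le\inf_{\mathcal N}v$, define

$$dP_h=\{1+h(\mathbf x)(y-m(\mathbf x))/v(\mathbf x)\}\,dP.$$

This is a law with design $P_X$ and regression function $m+h$.

**Lemma 4.4.** *There is a constant $C_2$ such that the following holds for small $\delta$. If $\int_Uh\,dP_X\ge C_2\delta^{d+1}$ for some upper set $U$, then every version $f$ of the projection of $P_h$ satisfies $f(\mathbf x_0)>m(\mathbf x_0)+\delta$.*

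*Proof.* We may assume that $U\subset\{\mathbf x\ge\mathbf x_-\}$. Put $t=m(\mathbf x_0)+\delta$ and $A=\{m^*>t\}$, which is disjoint from $W$. By (C2), $A$ contains $\mathbf x_-+C\delta\mathbf e$ for each coordinate vector $\mathbf e$, if $C$ is large. Thus $U\setminus A$ lies within distance $C\delta$ of $\mathbf x_0$, and

$$\int_{U\setminus A}|m-t|\,dP_X\le C\delta^{d+1}.$$

Suppose that $f(\mathbf x_0)\le t$. Then $L=\{f\le t\}$ contains $W$. Applying Lemma 4.1 first to $P_h$ and then to $P$, we get

$$0\ge\int_{(U\cup A)\cap L}(m+h-t)\,dP_X\ge\int_{A\cap L}(m-t)\,dP_X+(C_2-C)\delta^{d+1}\ge(C_2-C)\delta^{d+1}.$$

This is false if $C_2>C$. □

We shall construct a random $h$ that always satisfies the hypothesis of Lemma 4.4 and has $P_h\in\mathcal P_\gamma$. A tilde will denote an independent copy. The chi-square divergence of the mixture $EP_h^n$ from $P^n$ is

$$E\Big(1+\int\frac{h\tilde h}v\,dP_X\Big)^n-1\le E\exp\Big(n\int\frac{h\tilde h}v\,dP_X\Big)-1. \tag{4.13}$$

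It suffices to make (4.13) at most $(\alpha')^2$ with $\delta$ of order $s_n$. To see this, note that the right endpoint of an honest interval exceeds $m(\mathbf x_0)+\delta$ with probability at least $1-\alpha$ under the mixture. It then does so with probability at least $1-\alpha-\alpha'$ under $P$. Under $P$, the left endpoint is at most $m(\mathbf x_0)$ with probability at least $1-\alpha$. The theorem follows.

Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-\frac12,\frac12]$. Put $\Lambda(\mathbf s)=\prod_j\psi(s_j)$. Let $\zeta_{j,\mathbf k}$, for $j\ge0$ and $\mathbf k\in\mathbb Z^{d-1}$, be independent and uniform on $[-1,1]$.

#### 4.4.2. The case $d\ge3$.

Take $\delta=cr_n$ and $M=2^J$. The constants $C$ below do not depend on the small constant $c$.

**Step 1: The perturbation.** Define the random surface

$$F(\mathbf s)=c_1\sum_{j\ge0}2^{-3j/2}\sum_{\mathbf k}\zeta_{j,\mathbf k}\Lambda(2^j\mathbf s-\mathbf k).$$

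The series converges in $C^1$. Choose $c_1>0$ so that $F$ and its partial derivatives are always bounded by $\frac12$.

Let $\chi\ne0$ be smooth and supported in $(0,1)^{d-1}$, with $\int\chi=0$ and with $\chi$ and its partial derivatives bounded by $\frac12$. Take independent random signs $\xi_{\mathbf r}$, for $\mathbf r\in\{0,\dots,M-1\}^{d-1}$, and put

$$G(\mathbf s)=\sum_{\mathbf r}\xi_{\mathbf r}\chi(M\mathbf s-\mathbf r),\qquad h=\frac\tau p\,G(\mathbf s)\,\psi\big(M(z-F(\mathbf s))\big),\qquad\tau=\frac{C_2\delta M}{\int\chi^2}.$$

The set $U=\{z>F-G/M\}$ is upper. Since $|G|\le\frac12$ and $\int G=0$,

$$\int_Uh\,dP_X=\frac{\tau\delta^d}M\int G\Big(G+\int_0^\infty\psi\Big)d\mathbf s=C_2\delta^{d+1}.$$

Moreover $|h|\le Cc$, and $ph$ has Lipschitz constant at most $C\tau M/\delta$. Its $\gamma$-Hölder seminorm is therefore at most

$$C\tau(M/\delta)^\gamma\le C\delta^{1-\gamma}M^{1+\gamma}\le Cc^{1-\gamma}.$$

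Thus $P_h$ is well defined and belongs to $\mathcal P_\gamma$ when $c$ is small.

**Step 2: Averaging over the signs.** Let $\Gamma=\{\mathbf s\in[0,1]^{d-1}:|F-\tilde F|\le2/M\}$, and let $\Gamma_{\mathbf r}$ be its part in the cube $M^{-1}(\mathbf r+[0,1)^{d-1})$. Given the two surfaces,

$$n\int\frac{h\tilde h}v\,dP_X=\sum_{\mathbf r}\xi_{\mathbf r}\tilde\xi_{\mathbf r}b_{\mathbf r},\qquad0\le b_{\mathbf r}\le Cn\tau^2\delta^dM^{-1}|\Gamma_{\mathbf r}|.$$

We have $|\Gamma_{\mathbf r}|\le M^{1-d}$, and (1.1) gives $nr_n^{d+2}\le M^{(d-2)/2}$. Hence

$$\sum_{\mathbf r}b_{\mathbf r}^2\le C(n\delta^{d+2})^2M^{2-d}\cdot M|\Gamma|\le Cc^{2d+4}M|\Gamma|.$$

Since $\cosh b\le e^{b^2/2}$, the quantity (4.13) is at most

$$E\exp\big(Cc^{2d+4}M|\Gamma|\big)-1. \tag{4.14}$$

**Step 3: The overlap of two surfaces.** Condition on $\tilde F$. For distinct points $\mathbf s_1,\dots,\mathbf s_q$ of $[0,1]^{d-1}$, put $\rho_1=1$ and $\rho_i=\min_{l<i}\|\mathbf s_i-\mathbf s_l\|$.

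Let $j$ be the least integer with $2^{1-j}\le\rho_q$, and choose $\mathbf k$ with $\|2^j\mathbf s_q-\mathbf k\|\le\frac12$. The function $\Lambda(2^j\cdot-\mathbf k)$ equals one at $\mathbf s_q$ and vanishes at the earlier points. Given all coefficients other than $\zeta_{j,\mathbf k}$, the values $F(\mathbf s_l)$, $l<q$, are therefore fixed, while $F(\mathbf s_q)$ has density at most $C\rho_q^{-3/2}$. By induction,

$$\mathbb P(\mathbf s_1,\dots,\mathbf s_q\in\Gamma)\le\prod_{i=1}^qCM^{-1}\rho_i^{-3/2}.$$

Because $d-1\ge2$, the function $\|\mathbf s\|^{-3/2}$ is locally integrable, and $\int\rho_i^{-3/2}d\mathbf s_i\le Ci$. Integrating over $\mathbf s_q,\dots,\mathbf s_1$ in that order gives

$$E(M|\Gamma|)^q\le C^qq!.$$

Thus (4.14) is at most $\sum_{q\ge1}(Cc^{2d+4})^q$, which tends to zero with $c$, uniformly in $n$. This proves (a).

#### 4.4.3. The case $d=2$.

In this subsection, put $J=\lfloor(\log_2n)/8\rfloor$, $M=2^J$ and $\delta=cn^{-1/4}J^{1/8}$, so that $\delta M\to0$.

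**Step 1: The perturbation.** Let

$$F(s)=c_1J^{-1/2}\sum_{j=0}^J2^{-j}\sum_k\zeta_{j,k}\psi(2^js-k).$$

For small $c_1$ we have $|F|\le1$, and independence gives $EF'(s)^2\le Cc_1^2$. Let $D$ be the set of $s\in[0,1]$ such that $|F(s')-F(s)|\le|s'-s|$ for all $s'\in[0,1]$. The Hardy–Littlewood maximal inequality gives $E(1-|D|)\le Cc_1$. Fix $c_1$ so that $\mathbb P(|D|\ge\frac12)\ge\frac12$. The prior is the law of $F$ conditioned on this event.

Put $\varphi(z)=z/(z^2+M^{-2})$ and $\Psi=\psi\varphi$, and define

$$h=\frac\tau p\,1_D(s)\,\Psi(z-F(s)),\qquad\tau=C_3\delta/J.$$

Then $|h|\le C\tau M\to0$. The restriction of $F$ to $D$ has a 1-Lipschitz extension to $\mathbb R$. For the upper set $U$ above its graph,

$$\int_Uh\,dP_X=\tau\delta^2|D|\int_0^\infty\Psi\ge\tfrac12\tau\delta^2\log(M/2)\ge C_2\delta^3,$$

provided that $C_3$ is a large enough constant.

**Step 2: The overlap.** Let $\Pi$ be the Cauchy density with scale $2/M$. The Fourier transform of $\varphi$ at frequency $t$ is $-i\pi\operatorname{sgn}(t)e^{-|t|/M}$, so

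$$\int\varphi(z)\varphi(z+u)\,dz=\pi^2\Pi(u).$$

The remainder $\varphi-\Psi$ has Lipschitz constant and $L_2$ norm bounded uniformly in $M$. Since $\varphi$ is odd and $|\varphi(z)|\le1/|z|$, the inner product of $\varphi$ with any translate of this remainder is bounded. Hence

$$\int\Psi(z)\Psi(z+u)\,dz\le\pi^2\Pi(u)+C.$$

By (C1) and (C3), $1/(pv)$ is within $C\delta$ of a positive constant on $W$. Also $\delta\|\Psi\|_2^2\le C\delta M\to0$. Therefore

$$n\int\frac{h\tilde h}v\,dP_X\le Cn\delta^2\tau^2(1+\mathcal L)\le Cc^4J^{-3/2}(1+\mathcal L),\qquad\mathcal L=\int_0^1\Pi(F-\tilde F)\,ds.$$

**Step 3: Moments.** Consider the unconditioned law of $(F,\tilde F)$, and repeat Step 3 of Section 4.4.2. If $\rho_q\ge2/M$, the selected level satisfies $j\le J$, and $F(s_q)$ has conditional density at most $C\sqrt J/\rho_q$. If $\rho_q<2/M$, we use $\Pi\le M$. In both cases, the conditional expectation of $\Pi(F(s_q)-\tilde F(s_q))$ is at most $C\sqrt J/(\rho_q+M^{-1})$. The integral of this bound over $s_q$ is at most $CqJ^{3/2}$. Hence

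$$E\mathcal L^q\le q!\,(CJ^{3/2})^q.$$

Conditioning the two copies multiplies non-negative expectations by at most four. Thus (4.13) is at most

$$4E\big[\exp\{Cc^4J^{-3/2}(1+\mathcal L)\}-1\big],$$

which tends to zero with $c$, uniformly for large $n$. This proves (b). □

### 4.5. An Auxiliary Result.

The following is a special case of the exponential inequality of Giné, Latała and Zinn [11], in the form given by Houdré and Reynaud-Bouret [14, Theorem 3.4]. The operator norm appearing there has been bounded by the Hilbert–Schmidt norm.

**Lemma 4.5.** *Let $Z_1,\dots,Z_n$ be independent. For $i\ne l$, let $g_{il}(z,z')=g_{li}(z',z)$ satisfy $Eg_{il}(z,Z_l)=0$ for all $z$. Suppose that*

$$|g_{il}|\le A,\qquad\sup_{i,z}\sum_{l\ne i}Eg_{il}(z,Z_l)^2\le A^2,\qquad\sum_{i\ne l}Eg_{il}(Z_i,Z_l)^2\le A^2.$$

*Then there is a universal constant $C$ such that, for all $u\ge1$,*

$$\mathbb P\Big\{\Big|\sum_{i\ne l}g_{il}(Z_i,Z_l)\Big|>CAu^2\Big\}\le Ce^{-u}.$$
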